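\documentclass[12pt,eqsecnum,aps,prd,nofootinbib]{revtex4}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\trace}{\operatorname{tr}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\NR}{N_{\text{R}}}
\newcommand{\inp}{\bm{x}}

\begin{document}

\title{Box diagrams and the failure of superposition in neural networks at finite widths}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
An infinitely wide Bayesian neural network predicts by superposition: each training input contributes a function of its own overlap with the test input. Yaida computed the leading finite-width correction to this prediction and noticed that it vanishes for deep linear networks. We ask for which other networks it vanishes, or at least respects superposition. No nonlinear network does either, whatever its depth and hyperparameters. Three training inputs reveal the failure, and two need not. The obstruction is a positive box diagram, which obeys an exact lower bound at every width and for every architecture above a Gaussian first layer. On a table of two-token inputs the boxes add up, and the violation becomes of order one precisely when the input dimension reaches the order of the width.
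\end{abstract}

\maketitle

\section{Overture}
Two beams of light cross without noticing each other. This is the superposition principle of Maxwell's theory, which lets us build the field of many charges by adding the fields of single ones. It holds only approximately. An electron loop with four photon legs, the box diagram, makes light scatter off light~\cite{HE}. General principles fix the sign of the resulting interaction~\cite{AADNR}, so that one species of particle cannot cancel the contribution of another.

Infinitely wide neural networks have a superposition principle of their own. Their priors are Gaussian processes~\cite{Neal,Lee,Matthews}, and their posterior means are sums of kernel functions, one centered on each training input. In Ref.~\cite{Yaida}, Yaida derived the four-point vertex that appears at large but finite width $n$, together with the $1/n$ correction it induces in the posterior mean. He remarked that the correction is zero for deep linear networks, although their vertex is not. A prior can thus be non-Gaussian without its predictions showing it. Since the correction is a sum of many terms of both signs, one may wonder whether a well-chosen nonlinear activation, depth, or profile of widths makes it cancel too. Failing that, could it at least be absorbed into a new, data-dependent choice of dot-product kernel?

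Here we answer both questions in the negative. We isolate a fourth derivative of the four-point function, taken along the sides of a box. It must vanish if predictions superpose, yet it is a sum of squares. This classifies the networks with vanishing leading correction (Theorem~\ref{leading}) and yields a nonperturbative counterpart for arbitrary architectures (Theorem~\ref{exact}). Positivity also means that the boxes in a large dataset reinforce each other. On an explicit dataset in $n_0$ dimensions, the root-mean-square violation of superposition is at least of order $\min(1,n_0/n)$, and the scale $n_0\sim n$ at which it becomes large is sharp (Theorem~\ref{table}).

Section~\ref{setup} fixes notation and poses the question. The box identities~(\ref{BOX},\ref{SUM}) and their consequences occupy Section~\ref{box}. Examples follow in Section~\ref{examples}, large datasets in Section~\ref{many}, and loose ends in Section~\ref{ends}. Longer proofs are in the appendices.

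\section{Sums and their discontents}\label{setup}

\subsection{Networks and their leading corrections}
We consider multilayer perceptrons of depth $L\geq2$,
\begin{equation}
\bm z^{(1)}(\inp)=\bm b^{(1)}+W^{(1)}\inp\,,\qquad
\bm z^{(\ell)}(\inp)=\bm b^{(\ell)}+W^{(\ell)}\sigma\big[\bm z^{(\ell-1)}(\inp)\big]\in\R^{n_\ell}\,,
\end{equation}
with a single output $z(\inp)\equiv z^{(L)}(\inp)$. Biases and weights are independent centered Gaussians with variances $C_b^{(\ell)}\geq0$ and $C_W^{(\ell)}/n_{\ell-1}>0$. The activation $\sigma$ is Borel, polynomially bounded, and not constant. The words ``constant,'' ``linear,'' and ``affine'' are meant up to null sets.

Inputs lie on the sphere $|\inp|^2=n_0$, with overlaps $\rho_{\alpha\alpha'}\equiv\inp_\alpha\cdot\inp_{\alpha'}/n_0$. The index $\beta=1,\ldots,\NR$ labels training inputs, $0$ labels a test input, and $\alpha$ runs over both. Targets are $y_\beta=z(\inp_\beta)+\eta\,\xi_\beta$ with independent standard Gaussian $\xi_\beta$ and $\eta\geq0$. The setting of Ref.~\cite{Yaida} is $\eta=0$.

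The kernel and the four-point vertex start from $K^{(1)}_{\alpha\alpha'}=C_b^{(1)}+C_W^{(1)}\rho_{\alpha\alpha'}$ and $V^{(1)}=0$, and flow according to
\begin{align}
K^{(\ell+1)}_{\alpha_1\alpha_2}&=C_b^{(\ell+1)}+C_W^{(\ell+1)}\langle\sigma_{\alpha_1}\sigma_{\alpha_2}\rangle_{K^{(\ell)}}\,,\label{R1}\tag{R1}\\
\frac{V^{(\ell+1)}_{(\alpha_1\alpha_2)(\alpha_3\alpha_4)}}{n_\ell}
&=\frac{[C_W^{(\ell+1)}]^2}{n_\ell}\Cov_{K^{(\ell)}}(\sigma_{\alpha_1}\sigma_{\alpha_2},\sigma_{\alpha_3}\sigma_{\alpha_4})
+\frac{[\chi_\ell V^{(\ell)}\chi_\ell^{\mathsf T}]_{(\alpha_1\alpha_2)(\alpha_3\alpha_4)}}{n_{\ell-1}}\,.\label{R2}\tag{R2}
\end{align}
Here $\sigma_\alpha\equiv\sigma(z_\alpha)$, the vector $(z_\alpha)$ is centered Gaussian with covariance $K^{(\ell)}$, and $\chi_\ell$ is the Jacobian of the map $K^{(\ell)}\mapsto K^{(\ell+1)}$.\footnote{This is Equation (R2) of Ref.~\cite{Yaida}, because the derivative of $\langle F\rangle_K$ in the direction $\dot K$ is $\frac12\sum_{\alpha,\alpha'}(K^{-1}\dot KK^{-1})^{\alpha\alpha'}\langle F\,(z_\alpha z_{\alpha'}-K_{\alpha\alpha'})\rangle_K$.} On the sphere we can write $K^{(\ell)}_{\alpha\alpha'}=k_\ell(\rho_{\alpha\alpha'})$. A third recursion in Ref.~\cite{Yaida} gives the self-energy $S^{(\ell)}$. We need only know that it is built from Gaussian averages and inverse kernels, and that it vanishes when $L=2$ or $\sigma$ is affine. We drop the layer index when $\ell=L$.

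Let $K_{\text R}^{\beta\beta'}$ be the inverse of the training block of $K$, and set
\begin{equation}
\phi^\beta\equiv\sum_{\beta'}K_{\text R}^{\beta\beta'}y_{\beta'}\,,\qquad r^0\equiv1\,,\qquad r^\beta\equiv-\sum_{\beta'}K_{\text R}^{\beta\beta'}K_{\beta'0}\,,
\end{equation}
so that $\sum_\alpha r^\alpha K_{\alpha\beta}=0$. To first order in $\epsilon\equiv1/n_{L-1}$, Yaida's mean prediction is $\sum_\beta K_{0\beta}\phi^\beta+\epsilon\,\delta$, where
\begin{equation}\label{DELTA}\tag{$\delta$}
\delta\equiv\sum_{\alpha,\beta}r^\alpha\phi^\beta\Big\{S_{\alpha\beta}+\sum_{\beta',\beta''}\Big[\tfrac12V_{(\alpha\beta)(\beta'\beta'')}\big(\phi^{\beta'}\phi^{\beta''}-K_{\text R}^{\beta'\beta''}\big)-V_{(\alpha\beta')(\beta\beta'')}K_{\text R}^{\beta'\beta''}\Big]\Big\}\,.
\end{equation}
We take this as the definition of the leading correction. Our results on the exact posterior mean $\E[z(\inp_0)\,|\,\bm y]$ make no use of perturbation theory.

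\subsection{Superposition}
We say that a prediction $\hat y$ \emph{superposes} if, as a function of the test input,
\begin{equation}\label{SUP}\tag{SUP}
\hat y(\inp_0)=\sum_{\beta=1}^{\NR}f_\beta(\rho_{0\beta})\,,
\end{equation}
where the functions $f_\beta$ may depend in any way on all the training inputs and targets. This class is large. It contains kernel regression with any dot-product kernel and any ridge, even if both are chosen after seeing the data. It also contains the posterior mean under any mixture of rotation-invariant Gaussian processes. The exact posterior mean is said to superpose if it agrees with some such $\hat y$ almost surely at each $\inp_0$.

Superposition has a simple signature. With $\partial_{\alpha\alpha'}\equiv\partial/\partial\rho_{\alpha\alpha'}$, Equation~(\ref{SUP}) forces $\partial_{01}\partial_{03}\hat y=0$, and likewise for mixed finite differences.

\subsection{Related work}
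The $1/n$ expansion of the prior has been developed and made rigorous in Refs.~\cite{RYH,Hanin,NO}, and the distance from the prior to its Gaussian limit has a lower bound of order $1/n$~\cite{FHMNP}. Bounds of this kind cannot settle our question, as linear networks show. Corrections to the posterior were computed in Refs.~\cite{Yaida,RYH,Naveh,ZCRP} and, for shaped activations, in Refs.~\cite{HZ2,HJ}. A data-dependent rescaling of the kernel describes deep linear networks~\cite{LS,HZ1} and has been proposed for nonlinear ones when $\NR$ is proportional to $n$~\cite{LS,Pacelli}. Its predictions superpose. The closest classical result is Hardin's characterization of processes with linear regressions by spherical symmetry~\cite{Hardin}. Superposition differs in allowing arbitrary nonlinearity in the targets, and we know of no earlier classification of the networks that obey it.

Gaps between kernel methods and Bayesian networks of extensive width have been studied for random inputs, notably with one hidden layer of quadratic activations~\cite{CKZ,Maillard}. The additivity of kernel predictions on token tables is known from work on compositional generalization~\cite{Lippl}. Theorem~\ref{table} determines when the Bayesian network escapes that additivity, for every depth and every nonlinear Lipschitz activation.

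Several of our tools are borrowed. Positivity of four-cycles underlies the theory of quasirandom graphs~\cite{CGW}, and the fourth moment of a Hessian bounds non-Gaussianity from above in second-order Poincar\'e inequalities~\cite{Chatterjee,NPR}. Appendix~\ref{tableproof} adapts estimators based on sums over paths~\cite{HS}, the information bound of Ref.~\cite{RZ}, and the rate-distortion argument of Ref.~\cite{JVR}.

\section{Thinking inside the box}\label{box}
Put the test input and three training inputs at the corners of a box, and differentiate once along each side:
\begin{equation}
\Box\equiv\partial_{01}\,\partial_{12}\,\partial_{23}\,\partial_{03}\,.
\end{equation}
Two of these derivatives test superposition. The other two restore the symmetry among the corners. We write $\Box_t$ for the value at the point where all six overlaps equal $t\in(0,1)$.

\subsection{An exact identity}
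Only the first layer matters for the moment. Let
\begin{equation}\label{general}
z(\inp)=g\big(\bm b^{(1)}+W^{(1)}\inp\big)\,,
\end{equation}
where $g:\R^{n_1}\to\R$ is a jointly measurable random function, independent of the first layer, with $|g(\bm u)|\leq\Xi\,(1+|\bm u|)^p$ for a constant $p$ and a random $\Xi$ satisfying $\E\,\Xi^4<\infty$. Our perceptrons qualify, but the upper layers could have any architecture and any such prior. Define the exact moments
\begin{equation}
G(\rho_{01})\equiv\E[z(\inp_0)z(\inp_1)]\,,\qquad G_{0123}\equiv\E[z(\inp_0)z(\inp_1)z(\inp_2)z(\inp_3)]\,.
\end{equation}

When all overlaps equal $t$, the first-layer preactivations can be written as $\bm u+\bm\zeta_\alpha$, with a common part $\bm u\sim\mathcal N(0,k_1(t)I)$ and independent parts $\bm\zeta_\alpha\sim\mathcal N(0,[k_1(1)-k_1(t)]I)$. Let $H$ be the $n_1\times n_1$ Hessian of the smooth function $\bm u\mapsto\E_{\bm\zeta}\,g(\bm u+\bm\zeta)$. Each $\partial_{\alpha\alpha'}$ contracts a gradient at corner $\alpha$ with a gradient at corner $\alpha'$ (Lemma~\ref{price} in Appendix~\ref{devices}). Every corner therefore carries the same matrix $H$. We get $G''(t)=[C_W^{(1)}]^2\,\E\trace H^2$ and
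\begin{equation}\label{BOX}\tag{BOX}
\Box_t\,G_{0123}=\big[C_W^{(1)}\big]^4\,\E\trace H^4\ \geq\ \frac{G''(t)^2}{n_1}\,.
\end{equation}
The inequality follows from $\trace H^4\geq(\trace H^2)^2/n_1$ and Jensen's inequality.

Products of two-point functions are annihilated by $\Box$, so this is a lower bound on the connected four-point function. Any curvature of the kernel forces an interaction of order at least $1/n_1$, which the upper layers cannot cancel.

\subsection{Master sum rule}
At leading order we can resolve the box layer by layer. Define the symmetrized vertex
\begin{equation}
T_{\alpha123}\equiv V_{(\alpha1)(23)}+V_{(\alpha2)(13)}+V_{(\alpha3)(12)}
\end{equation}
and, for each hidden layer, a gain and a smoothed activation,
\begin{equation}
A_\ell\equiv C_W^{(\ell+1)}\frac{k_L'}{k_{\ell+1}'}\,,\qquad s_\ell(u)\equiv\E_\zeta\,\sigma(u+\zeta)\quad\text{with}\quad\zeta\sim\mathcal N\big(0,k_\ell(1)-k_\ell(t)\big)\,.
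\end{equation}
Appendix~\ref{unpack} derives
\begin{align}
\epsilon\,\Box_t\,T_{0123}&=\sum_{\ell=1}^{L-1}\frac{(k_\ell')^2}{n_\ell}\,\E\Big\{\big[A_\ell k_\ell'\,(s_\ell'')^2\big]^2+2\big[A_\ell'\,(s_\ell')^2+A_\ell k_\ell'\,(s_\ell'')^2\big]^2\Big\}\label{SUM}\tag{SUM}\\
&\geq2\,(k_L')^2\sum_{\ell=1}^{L-1}\frac1{n_\ell}\left(\frac{k_L''}{k_L'}-\frac{k_\ell''}{k_\ell'}\right)^2.\label{SUMp}\tag{SUM$'$}
\end{align}
Here $k_\ell$, $A_\ell$, and their derivatives are evaluated at $t$, while $s_\ell$ is evaluated at $u\sim\mathcal N(0,k_\ell(t))$. All layers contribute with the same sign, and the lower bound involves only infinite-width kernels.

\subsection{Rigidity}
The following two consequences are also proved in Appendix~\ref{unpack}. ``Almost every'' refers to uniform measure for inputs and Lebesgue measure for targets.

\begin{theorem}\label{leading}
Fix any depth, hidden widths, and variances, and let $3\leq\NR<n_0$.
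\begin{enumerate}
\item[(i)] If $\sigma$ is not affine, then for almost every training set the leading correction $\delta$ does not superpose.
\item[(ii)] The correction vanishes identically if and only if $\sigma$ is linear and $C_b^{(\ell)}=0$ for all $\ell\geq2$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{exact}
Take any network of the form~(\ref{general}), at any width and any noise level $\eta\geq0$, and let $3\leq\NR<n_0$. If $g$ is almost surely affine, then the exact posterior mean superposes. Otherwise it fails to superpose for almost every choice of training inputs.
\end{theorem}

\section{Intermezzo: examples}\label{examples}

\subsection{Affine activations}\label{affine}
Let $\sigma(z)=\mu+\lambda z$ with $\lambda\neq0$. The box is then zero, but $\delta$ need not be. The gains $A_\ell$ are positive constants, and $k_L=e_\ell+A_\ell(\mu^2+\lambda^2k_\ell)$ with constants $e_\ell\geq0$. Note that $e_1=0$ forces $C_b^{(\ell)}=0$ for all $\ell\geq2$.

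For a vector $v$ indexed by inputs, write $K(v)$ and $V(v)$ for the full contractions of the kernel and vertex with $v$, and let $P(v)\equiv(\sum_\alpha v^\alpha)^2$. A Gaussian variable $X$ has $\operatorname{Var}X^2=2(\E X^2)^2-2(\E X)^4$. Iterating Equation~(\ref{R2}) thus gives
\begin{equation}
\epsilon V(v)=\sum_{\ell=1}^{L-1}\frac2{n_\ell}\Big\{\big[K(v)-e_\ell P(v)\big]^2-A_\ell^2\mu^4P(v)^2\Big\}\,.
\end{equation}
The part of $\delta$ that is cubic in $\phi$ is one eighth of the derivative of $V(v)$ at $v=\phi$ in the direction $r$. The corresponding derivative of $K(v)$ is zero, so the cubic part of $\epsilon\delta$ equals
\begin{equation}
-\Big(\sum_\alpha r^\alpha\Big)\Big(\sum_\beta\phi^\beta\Big)\sum_{\ell=1}^{L-1}\frac1{n_\ell}\Big[e_\ell K(\phi)+\big(A_\ell^2\mu^4-e_\ell^2\big)P(\phi)\Big]\,.
\end{equation}
Suppose that $3\leq\NR<n_0$ and that this vanishes identically. As the test input varies, $(r^\beta)$ covers an open set, so the first factor is not identically zero. The quadratic forms $K(\phi)$ and $P(\phi)$ are linearly independent, having ranks $\NR$ and $1$. Hence every $e_\ell$ is zero, and then $\mu=0$.

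Conversely, let $\mu=0$ and $C_b^{(\ell)}=0$ for $\ell\geq2$. Then $V_{(\alpha_1\alpha_2)(\alpha_3\alpha_4)}$ is proportional to $K_{\alpha_1\alpha_3}K_{\alpha_2\alpha_4}+K_{\alpha_1\alpha_4}K_{\alpha_2\alpha_3}$, and $\sum_\alpha r^\alpha K_{\alpha\beta}=0$ gives $\delta=0$. As is known~\cite{LS,HZ1}, higher orders do not change the noiseless prediction either: given the upper layers, the network is a Gaussian process with kernel proportional to $k_1$.

\subsection{Quadratic and ReLU activations}
For $L=2$ the sum rule reads $\Box_tT_{0123}=3[C_W^{(2)}]^2[C_W^{(1)}]^4\,\E(s_1'')^4$. For $\sigma(z)=z^2$ the numerical factor is $3\cdot2^4=48$, in agreement with the three terms of coefficient $16$ in the quadratic vertex of Ref.~\cite{Yaida}. For ReLU with $C_b^{(\ell)}=0$ and $C_W^{(\ell)}=2$, the function $s_1''$ is a Gaussian density and
\begin{equation}
\Box_tT_{0123}=\frac{12}{\pi^2\sqrt{(1-t)^3(1+3t)}}\,.
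\end{equation}

\subsection{Two training inputs are not enough}
Take $L=2$, no biases, $\eta=0$, $\NR=2$, and $\sigma=\operatorname{sign}$. For one hidden neuron, $\E[\sigma_0\,|\,\sigma_1,\sigma_2]$ is an odd function of two signs and is therefore linear. It must then coincide with the linear regression $-r^1\sigma_1-r^2\sigma_2$. Conditioned on the output weights and on all hidden activations at the training inputs, $z(\inp_0)$ has mean $-r^1y_1-r^2y_2$. The exact posterior mean thus equals the Gaussian-process prediction at every width. Also $\delta=0$, since $\sum_\alpha r^\alpha\sigma_\alpha$ is orthogonal to every function of $(\sigma_1,\sigma_2)$. The condition $\NR\geq3$ is sharp in both theorems.

\section{Bayesian inference with many boxes}\label{many}
A single box has size $1/n$. We now build a dataset in which many boxes pass through the same test point. Let $n_0=4m$ with $m\geq2$, and label an orthonormal basis of input space by row tokens $\bm e_{i,s}$ and column tokens $\bm e'_{j,s'}$, where $i,j=1,\ldots,m$ and $s,s'=\pm1$. The inputs are the cells of a $2m\times2m$ table,
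\begin{equation}
\inp_{is,js'}\equiv\sqrt{n_0/2}\,\big(\bm e_{i,s}+\bm e'_{j,s'}\big)\,.
\end{equation}
We hold out the four cells with $i=j=1$ and train on the other $\NR=4m^2-4$. Each $2\times2$ block of the table has a contrast
\begin{equation}
Y_{ij}\equiv\frac12\sum_{s,s'}s\,s'\,z(\inp_{is,js'})\,.
\end{equation}
The overlap of a training input with $\inp_{1s,1s'}$ depends on $s$ alone or on $s'$ alone. Every superposing predictor therefore assigns contrast zero to the held-out block, however large the table is. The Bayesian network instead explains a fraction
\begin{equation}\tag{FRAC}
\mathcal R\equiv\frac{\E\big(\E[Y_{11}\,|\,\bm y]\big)^2}{\E\,Y_{11}^2}
\end{equation}
of its variance, where targets are drawn from the prior. By Pythagoras' theorem, the expected squared error of any superposing predictor, summed over the four test inputs, exceeds that of the Bayesian network by at least $\mathcal R\,\E Y_{11}^2$.

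\begin{theorem}\label{table}
Fix a Lipschitz activation that is not affine, a depth $L\geq2$, the variances, a noise level $\eta\geq0$, and $\kappa\geq1$. There are positive constants $c$, $C$, and $n_\star$ such that, whenever $n\geq n_\star$, $n\leq n_1,\ldots,n_{L-1}\leq\kappa n$, and $m\geq2$, we have $c\leq\E Y_{11}^2\leq C$ and
\begin{align}
\mathcal R&\geq c\,\min(1,m/n)^2\,,\label{T1}\tag{T1}\\
\mathcal R&\leq C\,(m/n)^{1/2}&&\text{if }\eta>0\,,\label{T2}\tag{T2}\\
1-\mathcal R&\leq C\,\big[(n/m)\log(em/n)\big]^{1/2}&&\text{if }m\geq n\,.\label{T3}\tag{T3}
\end{align}
\end{theorem}

The proof is in Appendix~\ref{tableproof}. The bound~(\ref{T1}) is attained by a predictor that is cubic in the targets, like $\delta$, and sums over all boxes through the held-out block.

With any positive noise, then, $\mathcal R$ tends to zero if and only if $n_0/n$ does, and it tends to one when $n_0/n\to\infty$. In terms of sample size the crossover lies at $\NR\sim n^2$. Below it, superposition gives the right answer for the contrast, even with many more data than neurons. At and above it, no dot-product kernel reproduces the network's predictions, although $1/n$ and depth-to-width ratio both tend to zero.

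\section{Loose ends}\label{ends}
The cancellation that Yaida observed belongs to linear networks alone. Every nonlinear network violates superposition at the first order in $1/n$, through a term whose sign is fixed.

Our bounds locate the crossover on the table but leave its shape open. For $m\ll n$ we expect the exponent in~(\ref{T1}) to be the true one, and we have not proved a matching upper bound. Our proof of~(\ref{T2}) also needs noise. It would be interesting to remove both limitations, and to sum the boxes for datasets that lack the symmetry of a table.

\appendix

\section{Price's devices}\label{devices}

\subsection{Differentiating Gaussian averages}
The Gaussian average of a polynomially bounded Borel function is real-analytic in the covariance wherever the covariance is positive definite. Indeed, the density extends holomorphically to nearby complex matrices and keeps a uniform Gaussian bound there. The derivatives are given by the following form of Price's theorem~\cite{Price}, which needs no smoothness.

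\begin{lemma}\label{price}
Let $F:\R^d\to\R$ be Borel and polynomially bounded. Let $\bm Z_\alpha\in\R^d$ be finitely many centered, jointly Gaussian vectors with $\E Z_{\alpha,i}Z_{\alpha',j}=\delta_{ij}\Sigma_{\alpha\alpha'}$. Let $\mathcal E$ be a list of pairs of distinct indices $\alpha$, with repetitions allowed. At a matrix $\Sigma$ with diagonal entries $p_1$ and off-diagonal entries $p_0\in[0,p_1)$,
\begin{equation}
\Big(\prod_{e\in\mathcal E}\frac{\partial}{\partial\Sigma_e}\Big)\E\prod_\alpha F(\bm Z_\alpha)=\E_{\bm u}\sum_{i:\,\mathcal E\to\{1,\ldots,d\}}\ \prod_\alpha\Big[\Big(\prod_{e\ni\alpha}\partial_{i(e)}\Big)\bar F\Big](\bm u)\,,
\end{equation}
where $\bm u\sim\mathcal N(0,p_0I)$ and $\bar F$ is the convolution of $F$ with the density $\varphi$ of $\mathcal N(0,(p_1-p_0)I)$.
\end{lemma}

\begin{proof}
On the joint density, $\partial/\partial\Sigma_{\alpha\alpha'}$ acts as $\sum_i\partial^2/\partial Z_{\alpha,i}\partial Z_{\alpha',i}$, as one sees by Fourier transform. At the given $\Sigma$ the density is $\E_{\bm u}\prod_\alpha\varphi(\bm Z_\alpha-\bm u)$. Integrating each differentiated factor against $F(\bm Z_\alpha)$ gives the same derivative of $\bar F$, with a minus sign per derivative. The total number of derivatives is even.
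\end{proof}

For the random function $g$ of Equation~(\ref{general}), apply the lemma at fixed $g$ and then average. The bound by $\Xi$ justifies the exchange.

\subsection{Kernels as power series}\label{series}
By Mehler's formula~\cite{DFS},
\begin{equation}
k_{\ell+1}=C_b^{(\ell+1)}+C_W^{(\ell+1)}\sum_{j\geq0}c_{\ell,j}^2\,\big[k_\ell/k_\ell(1)\big]^j\,,
\end{equation}
where $c_{\ell,j}$ are the normalized Hermite coefficients of $\sigma(\sqrt{k_\ell(1)}\,\cdot)$. Each $k_\ell$ is thus a nonconstant power series with nonnegative coefficients, and $k_\ell,k_\ell'>0$ on $(0,1)$. If $\sigma$ is not affine, then also $k_L''>0$ there. By Schur's product theorem, $K^{(\ell)}$ is positive definite whenever the overlap matrix is. Hence $K$, $V$, $S$, and $\delta$ are real-analytic on the open convex set of positive definite overlap matrices.

The exact function $G$ is also a power series with nonnegative coefficients, by Mehler's formula at fixed $g$ and $\bm b^{(1)}$. It does not depend on $n_0$. For a perceptron, it converges to $k_L$ on $(-1,1]$ as the hidden widths grow. To see this, note that each layer is Gaussian given the previous one. Induction and Jensen's inequality bound every moment of a preactivation uniformly in the widths. The conditional covariances then converge in probability to $K^{(\ell)}$, by Chebyshev's inequality and continuity of Gaussian averages, and their means converge by uniform integrability. Finally, $|G|\leq G(1)$ on the unit disc, so Vitali's theorem gives $G'\to k_L'$ on $(-1,1)$.

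\section{Unpacking the box}\label{unpack}

\subsection{The sum rule}
The entry $K^{(L)}_{\alpha\alpha'}$ depends on $K^{(\ell+1)}$ only through the entries $\alpha\alpha$, $\alpha\alpha'$, and $\alpha'\alpha'$. Its derivative in the off-diagonal entry is $k_L'/k_{\ell+1}'$. For four distinct inputs, iterating Equation~(\ref{R2}) therefore gives
\begin{align}
\epsilon V_{(\alpha_1\alpha_2)(\alpha_3\alpha_4)}&=\sum_{\ell=1}^{L-1}\frac1{n_\ell}\Cov_{K^{(\ell)}}\big(\Psi^{(\ell)}_{\alpha_1\alpha_2},\Psi^{(\ell)}_{\alpha_3\alpha_4}\big)\,,\\
\Psi^{(\ell)}_{\alpha\alpha'}&\equiv A_\ell(\rho_{\alpha\alpha'})\,\sigma_\alpha\sigma_{\alpha'}+B_\ell(\rho_{\alpha\alpha'})\,\big(\sigma_\alpha^2+\sigma_{\alpha'}^2\big)\,,
\end{align}
for some functions $B_\ell$.

Most terms in this covariance are annihilated by $\Box$. The product of means depends on only two overlaps. In a term containing $B_\ell$, the Gaussian average omits at least one corner. Two sides of the box meet at that corner, and at most one of them appears in the prefactors, so the term is independent of the other side. What remains is
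\begin{equation}
A_\ell(\rho_{\alpha_1\alpha_2})\,A_\ell(\rho_{\alpha_3\alpha_4})\,\langle\sigma_0\sigma_1\sigma_2\sigma_3\rangle_{K^{(\ell)}}\,.
\end{equation}
Now apply Lemma~\ref{price} with $d=1$. For the pairing $(02)(13)$, all four derivatives act on the average and give $A_\ell^2(k_\ell')^4\,\E(s_\ell'')^4$. For the pairing $(01)(23)$, the derivatives $\partial_{12}$ and $\partial_{03}$ act on the average, while each of $\partial_{01}$ and $\partial_{23}$ acts either on its prefactor or on the average. The four resulting terms add up to
\begin{equation}
(k_\ell')^2\,\E\big[A_\ell'(s_\ell')^2+A_\ell k_\ell'(s_\ell'')^2\big]^2\,.
\end{equation}
The pairing $(03)(12)$ gives the same. This proves Equation~(\ref{SUM}).

With two inputs, the lemma gives $k_L'/k_\ell'=A_\ell\,\E(s_\ell')^2$ and
\begin{equation}
(k_L'/k_\ell')'=\E\big[A_\ell'(s_\ell')^2+A_\ell k_\ell'(s_\ell'')^2\big]\,.
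\end{equation}
Dropping the first square in~(\ref{SUM}) and applying Jensen's inequality to the second proves~(\ref{SUMp}).

\subsection{Proof of Theorem~\ref{leading}}
Convolution with a Gaussian is injective on tempered distributions and fixes affine functions. If $\sigma$ is not affine, then neither is $s_{L-1}$. The term $\ell=L-1$ of Equation~(\ref{SUM}) is then strictly positive, so $\partial_{01}\partial_{03}T_{0123}$ is not identically zero.

View $\delta$ as a polynomial in $\phi$, which does not depend on the test input. By Equation~(\ref{DELTA}), the coefficient of $\phi^1\phi^2\phi^3$ is
\begin{equation}
T_{0123}+\sum_\beta r^\beta\,T_{\beta123}\,.
\end{equation}
The last sum is a linear combination of the $k_L(\rho_{0\beta})$ with coefficients determined by the training inputs, so $\partial_{01}\partial_{03}$ annihilates it. Thus $\partial_{01}\partial_{03}\delta$ is a nonzero real-analytic function of the overlaps and targets, and its zero set is null. Because $\NR<n_0$, the overlap matrix of uniformly distributed inputs has a density, and every positive definite extension of the training overlaps is realized by some test input. Part~(i) follows by Fubini's theorem. Part~(ii) follows from part~(i) and Section~\ref{affine}. \qed

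\subsection{Proof of Theorem~\ref{exact}}
Suppose first that $g$ is almost surely affine, so that $z(\inp)=z_\ast+\bm w\cdot\inp$ with random $z_\ast$ and $\bm w$. Reverse the sign of $W^{(1)}$ on the orthogonal complement of the training inputs. This preserves the prior and the targets, and it reverses the component of $\bm w$ in that complement. Hence $\E[\bm w\,|\,\bm y]$ lies in the span of the training inputs, and the posterior mean superposes.

Otherwise, injectivity of Gaussian convolution shows that $H\neq0$ with positive probability. By Equation~(\ref{BOX}), the analytic function $\partial_{01}\partial_{03}G_{0123}$ is not identically zero. For almost every choice of training inputs we can therefore find a small rectangle in the $(\rho_{01},\rho_{03})$ plane, with all other overlaps fixed, over which $G_{0123}$ has a nonzero mixed difference. Realize its corners by four test inputs, and let $Y$ be the alternating sum of their outputs. The noise is independent and centered, so that mixed difference equals $\E[Y\,y_1y_2y_3]$. Hence $\E[Y\,|\,\bm y]\neq0$ with positive probability. The same alternating sum is zero for every superposing prediction. \qed

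\section{Table manners}\label{tableproof}
Here we prove Theorem~\ref{table}. The positive constants $c$ and $C$ depend only on the quantities fixed in its statement and may change from line to line. Expanding the square gives $\E Y_{11}^2=G(1)-2G(\frac12)+G(0)$. By Appendix~\ref{series}, for $n\geq n_\star$,
\begin{equation}\label{curved}
c\leq\E Y_{11}^2\leq C\qquad\text{and}\qquad G'(\tfrac12)-G'(0)\geq c\,.
\end{equation}

\subsection{The contrast as an operator}
Let $\omega_i=(\omega_{i,+},\omega_{i,-})\in\R^{2n_1}$ consist of the vectors $W^{(1)}\bm e_{i,\pm}$, rescaled to have the standard Gaussian law $\gamma$. Define $\omega'_j$ in the same way from the column tokens. Let $\theta$ collect all parameters other than $W^{(1)}$. It includes the output weights, which we rescale to a standard Gaussian vector $\bm a\in\R^{n_{L-1}}$. Then
\begin{equation}
Y_{ij}=h(\omega_i,\omega'_j)\,,\qquad h(\omega,\omega')\equiv\sqrt\epsilon\ \bm a\cdot\bm\Phi(\omega,\omega')\,,
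\end{equation}
where $\bm\Phi$ is $[C_W^{(L)}]^{1/2}$ times the contrast of the last hidden activations. The function $\bm\Phi$ does not depend on $\bm a$ and is symmetric in its two arguments. It changes sign when the two halves of either argument are swapped, so it has mean zero in each argument. We regard $h$ and the components $\Phi_k$ as self-adjoint Hilbert--Schmidt operators on $L^2(\gamma)$. Powers such as $h^4$ are operator powers.

In each argument, $\bm\Phi$ is Lipschitz with constant $\Lambda\equiv C\prod_{\ell=2}^{L-1}\|W^{(\ell)}\|_{\text{op}}$. A $p\times p'$ standard Gaussian matrix has norm above $\sqrt p+\sqrt{p'}+\tau$ with probability at most $e^{-\tau^2/2}$~\cite{DS}. Hence $\Lambda$ has bounded moments of every order, and $\mathbb P(\Lambda>\Lambda_0)\leq Ce^{-n}$ for some constant $\Lambda_0$.

The Gaussian Poincar\'e inequality~\cite{BLM} bounds the variance of a Lipschitz function by its squared Lipschitz constant. For every vector $\bm v$ and every $\omega'$, it gives
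\begin{equation}\label{poincare}
\E_\omega\big[\bm v\cdot\bm\Phi(\omega,\omega')\big]^2\leq\Lambda^2|\bm v|^2\,,\qquad\E_\omega\big[h(\omega,\omega')\big]^2\leq D\equiv\epsilon\Lambda^2|\bm a|^2\,.
\end{equation}
The variable $D$ also has bounded moments of every order.

\begin{lemma}\label{moments}
We have $\E\trace h^4\geq c/n$, \ $\E\trace h^6\leq C/n^2$, and $\E[(D+\eta^2)\trace h^4]\leq C/n$.
\end{lemma}

\begin{proof}
Let $\Pi$ be the projection onto the $2n_1$ linear functions in $L^2(\gamma)$. If $\omega$ and $\tilde\omega$ have coordinatewise correlation $\tau$, expanding both contrasts gives
\begin{equation}
\E\big[h(\omega,\omega')h(\tilde\omega,\omega')\big]=G\big(\tfrac{1+\tau}2\big)-G\big(\tfrac\tau2\big)-G\big(\tfrac12\big)+G(0)\,.
\end{equation}
By Mehler's formula, the coefficient of $\tau$ on the left is $\E\trace(\Pi h^2)$. This quantity therefore equals $\frac12[G'(\frac12)-G'(0)]$. The Cauchy--Schwarz inequality gives $\trace h^4\geq[\trace(\Pi h^2)]^2/(2n_1)$, and the first claim follows from Jensen's inequality and~(\ref{curved}).

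For a unit vector $f\in L^2(\gamma)$, Equation~(\ref{poincare}) and Cauchy--Schwarz give $|\E_\omega[\bm\Phi(\omega,\omega')f(\omega)]|\leq\Lambda$ for every $\omega'$. The operator $\sum_k\Phi_k^2$ thus has norm at most $\Lambda^2$. Its trace is at most $\Lambda^2/\epsilon$, again by~(\ref{poincare}). The noncommutative Khintchine inequality~\cite{Buchholz} states that $\E_{\bm a}\trace(\sum_ka_k\Phi_k)^6\leq C\trace(\sum_k\Phi_k^2)^3$ for self-adjoint $\Phi_k$, with an absolute constant. Hence $\E_{\bm a}\trace h^6\leq C\Lambda^6\epsilon^2$, which proves the second claim.

Finally, $\trace h^4\leq(\trace h^2\,\trace h^6)^{1/2}\leq(D\trace h^6)^{1/2}$. The third claim follows from the second by Cauchy--Schwarz.
\end{proof}

\subsection{Adding up boxes: proof of~(\ref{T1})}
For $(i,j)\neq(1,1)$ the targets determine the noisy contrasts $\widetilde Y_{ij}=Y_{ij}+\eta\,\xi_{ij}$, with independent standard Gaussian $\xi_{ij}$. Put $\bar m\equiv m-1$ and
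\begin{equation}
\psi\equiv\sum_{i,j=2}^m\widetilde Y_{1j}\,\widetilde Y_{ij}\,\widetilde Y_{i1}\,.
\end{equation}
Each term closes a box with $Y_{11}$, so $\E[Y_{11}\psi]=\bar m^2\,\E\trace h^4\geq c\,\bar m^2/n$.

To bound $\E\psi^2$, fix $\theta$ and average the product of the terms $(i,j)$ and $(i',j')$.
\begin{itemize}
\item If $i\neq i'$ and $j\neq j'$, the six factors form a hexagon, and the average is $\trace h^6$.
\item If $i\neq i'$ and $j=j'$, integrate first over the noise and over $\omega_1,\omega_i,\omega_{i'}$. The factor $\widetilde Y_{1j}^2$ gives at most $D+\eta^2$, and the other four give the square of the kernel of $h^2$ at $(\omega'_j,\omega'_1)$. The average is thus at most $(D+\eta^2)\trace h^4$. The case $i=i'$, $j\neq j'$ is symmetric.
\item If $i=i'$ and $j=j'$, integrate over the noise, then $\omega_1$ and $\omega'_1$, then $\omega_i$. The average is at most $(D+\eta^2)^3$.
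\end{itemize}
Lemma~\ref{moments} now gives $\E\psi^2\leq C(\bar m^4/n^2+\bar m^3/n+\bar m^2)$. Since $\psi$ is a function of the targets, Cauchy--Schwarz yields
\begin{equation}
\E\big(\E[Y_{11}\,|\,\bm y]\big)^2\geq\frac{(\E[Y_{11}\psi])^2}{\E\psi^2}\geq c\left(\frac{\bar m}{n+\bar m}\right)^2.
\end{equation}
Together with~(\ref{curved}), this proves~(\ref{T1}).

\subsection{Too few tokens: proof of~(\ref{T2})}
We may assume $m\leq n$. In addition to the targets, reveal every parameter except $\omega_1$. This can only increase the second moment of the posterior mean. The only targets that involve $\omega_1$ are the $4\bar m$ targets $\bm y_{\text{row}}$ in the blocks $(1,j)$ with $j\geq2$. The posterior law of $\omega_1$ is therefore a function of $\theta$, $(\omega'_j)_{j\geq2}$, and $\bm y_{\text{row}}$, none of which involves $\omega'_1$. Let $\tilde\omega$ be a second, conditionally independent draw from this posterior. Integrating over $\omega'_1$ gives
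\begin{equation}\label{replica}
\E\big(\E[Y_{11}\,|\,\bm y]\big)^2\leq\E\,q\,,\qquad q\equiv\E_{\omega'}\big[h(\omega_1,\omega')\,h(\tilde\omega,\omega')\big]\,.
\end{equation}

Let $\mathbb P$ be the law of $(\theta,\omega_1,\tilde\omega)$, and let $\mathbb Q$ be the product of its three marginals. Given $\theta$, both $\omega_1$ and $\tilde\omega$ have law $\gamma$. Data processing and the capacity bound for Gaussian channels give
\begin{equation}\label{info}
\mathrm{KL}(\mathbb P\|\mathbb Q)=I(\omega_1;\tilde\omega\,|\,\theta)\leq I\big(\omega_1;\bm y_{\text{row}}\,\big|\,\theta,(\omega'_j)_{j\geq2}\big)\leq2\bar m\log\Big[1+\frac{G(1)}{\eta^2}\Big]\leq Cm\,.
\end{equation}

Under $\mathbb Q$, the variable $q$ is small. Write $q=\epsilon\,\bm a^{\mathsf T}M\bm a$ with $M\equiv\E_{\omega'}[\bm\Phi(\omega_1,\omega')\bm\Phi(\tilde\omega,\omega')^{\mathsf T}]$. Fix $\tilde\omega$ and the part of $\theta$ other than $\bm a$, with $\Lambda\leq\Lambda_0$. By~(\ref{poincare}), $\|M\|_{\text{op}}\leq\Lambda_0^2$. Diagonalize the symmetric part of $M$ and use $\E e^{\tau(a_k^2-1)}\leq e^{2\tau^2}$ for $|\tau|\leq\frac14$ to get
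\begin{equation}
\E_{\bm a}\,e^{\lambda(q-\epsilon\trace M)}\leq e^{2\lambda^2\epsilon\Lambda_0^4}\qquad\text{for}\quad0\leq\lambda\leq\frac1{4\epsilon\Lambda_0^2}\,.
\end{equation}
As a function of $\omega_1$, the quantity $\epsilon\trace M$ has mean zero and Lipschitz constant at most $\epsilon\Lambda_0\,\E_{\omega'}|\bm\Phi(\tilde\omega,\omega')|\leq\sqrt\epsilon\,\Lambda_0^2$. Gaussian concentration~\cite{BLM} gives $\E_{\omega_1}e^{\lambda\epsilon\trace M}\leq e^{\lambda^2\epsilon\Lambda_0^4/2}$. Altogether, $q_0\equiv q\,\bm1_{\{\Lambda\leq\Lambda_0\}}$ satisfies $\E_{\mathbb Q}\,e^{\lambda q_0}\leq e^{C\lambda^2/n}$ for $0\leq\lambda\leq cn$.

Now use the entropy inequality $\lambda\E_{\mathbb P}\,q_0\leq\mathrm{KL}(\mathbb P\|\mathbb Q)+\log\E_{\mathbb Q}\,e^{\lambda q_0}$ with $\lambda=c\sqrt{mn}$. By~(\ref{info}), $\E_{\mathbb P}\,q_0\leq C\sqrt{m/n}$. Since $|q|\leq D$, we also have $\E_{\mathbb P}|q-q_0|\leq Ce^{-n/2}$. Equations~(\ref{replica}) and~(\ref{curved}) give~(\ref{T2}).

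\subsection{Plenty of tokens: proof of~(\ref{T3})}
Degrading the data can only decrease $\mathcal R$. We keep only the contrasts $\widetilde Y_{ij}$ and raise their noise variance to $\nu\equiv1+\eta^2$. For the sake of argument we also introduce $\widetilde Y_{11}$, and write $\widetilde{\bm Y}$ for all $m^2$ noisy contrasts.

Let $\Theta$ be the vector of all nondegenerate parameters, rescaled to be standard Gaussian. For $m\geq n$ it has at most $Cmn$ components. Put $\Theta'\equiv\sqrt{1-\tau}\,\Theta+\sqrt\tau\,\Theta''$, where $\tau\equiv n/m$ and $\Theta''$ is an independent copy of $\Theta$. Replacing $\Theta$ by $\Theta'$ changes each preactivation by at most $C\tau$ in mean square. This follows by induction on layers from the Lipschitz property and the decomposition of the change as
\begin{equation}
(\bm b-\bm b')+(W-W')\,\sigma(\bm z)+W'\,[\sigma(\bm z)-\sigma(\bm z')]\,.
\end{equation}
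Comparing the law of $\widetilde{\bm Y}$ under $\Theta$ with its law under $\Theta'$, we get $I(\Theta;\widetilde{\bm Y}\,|\,\Theta')\leq Cm^2\tau$. Therefore
\begin{equation}
I(\Theta;\widetilde{\bm Y})\leq I(\Theta;\Theta')+I(\Theta;\widetilde{\bm Y}\,|\,\Theta')\leq Cmn\log(1/\tau)+Cm^2\tau\,.
\end{equation}

Let $\iota$ be the information about $\Theta$ in one noisy contrast, given all the others. By symmetry it is the same for every block. The contrasts are independent given $\Theta$, and conditioning reduces entropy, so the chain rule gives $m^2\iota\leq I(\Theta;\widetilde{\bm Y})$. Thus $\iota\leq C(n/m)\log(em/n)$.

Let $Y'$ be a conditionally independent draw from the posterior of $Y_{11}$ given the other noisy contrasts, and put $\Delta\equiv Y_{11}-Y'$. The expected divergence of $\mathcal N(Y_{11},\nu)$ from the conditional law of $\widetilde Y_{11}$ is $\iota$, and the same holds for $\mathcal N(Y',\nu)$. The squared Hellinger distance $1-\int\sqrt{pp'}$ is at most half the divergence. The triangle inequality for this distance gives
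\begin{equation}
\E\big[1-e^{-\Delta^2/(8\nu)}\big]\leq2\iota\,,\qquad\text{and hence}\qquad\E\min(1,\Delta^2)\leq C\iota\,.
\end{equation}
The fourth moment of $\Delta$ is bounded by Appendix~\ref{series}. One last application of Cauchy--Schwarz yields
\begin{equation}
(1-\mathcal R)\,\E Y_{11}^2\leq\tfrac12\E\Delta^2\leq\tfrac12\big[\E\min(1,\Delta^2)\big]^{1/2}\big[\E(\Delta^2+\Delta^4)\big]^{1/2}\leq C\sqrt\iota\,.
\end{equation}
With~(\ref{curved}), this proves~(\ref{T3}) and completes the proof of Theorem~\ref{table}. \qed

\end{document}
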